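\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pj{\mathbb{P}^{(j)}}
\def\Id{\mathrm{Id}}
\def\TV{\mathrm{TV}}
\def\vt{\vartheta}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Efficient Bayesian Difference-in-Differences with Staggered Adoption under Minimal Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a joint Bernstein--von Mises (BvM) theorem, in total variation, for group-time and aggregated treatment effects in difference-in-differences designs with staggered adoption. The limiting variance is the semiparametric efficiency bound, also when parallel pre-trends over-identify the model. With $p$ covariates, the theorem requires that the H\"older exponents of the untreated trend and of the propensity scores satisfy $s_m+s_\pi>p/2$. No procedure has a uniform BvM property when this condition fails. The theorem of Breunig, Liu and Yu requires $\sqrt{s_ms_\pi}>p/2$, a correctly specified likelihood, and a single just-identified effect. Our prior does not depend on the data, and no propensity score is estimated. The errors may be non-normal, heteroskedastic and serially correlated. The covariate density, the conditional covariances and the treatment effects need not be smooth.
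\end{abstract}
{\small\noindent\textsc{Keywords}: Difference-in-differences, staggered adoption, over-identification, Bernstein--von Mises theorem, minimal smoothness, misspecified likelihood.}

\section{Introduction}
A difference-in-differences (DiD) analysis under conditional parallel trends involves two kinds of unknown functions: the mean untreated trend and the propensity scores. A Bernstein--von Mises (BvM) theorem states that the posterior of the treatment effect is nevertheless asymptotically normal, centered at an efficient estimator and with the efficient variance. \citet{BLY}, henceforth BLY, prove two such theorems for the average treatment effect on the treated (ATT) with two periods. Let there be $p$ covariates, and let the trend and the propensity score have H\"older exponents $s_m$ and $s_\pi$. Their outcome regression posterior requires $\min(s_m,s_\pi)>p/2$. Their main theorem, for a procedure with pilot estimators, an adjusted prior and corrected draws, requires $\sqrt{s_ms_\pi}>p/2$. Both theorems assume a correctly specified exponential family. Under staggered adoption they apply to one just-identified group-time effect at a time. BLY leave three problems open: a BvM theorem under a misspecified likelihood, inference on aggregated effects, and the efficient use of pre-treatment periods.

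We solve these three problems and lower the smoothness requirement to its sharp value. We study two procedures. The first is an ordinary Bayesian outcome regression for the whole panel. It has a piecewise polynomial Gaussian prior on the trend, and it learns the covariance of the outcomes on a much coarser partition. Its posterior satisfies a joint BvM theorem, with the efficiency bound of \citet{CSX} as variance, whenever $2s_m+s_\pi>p$. This region strictly contains the doubly robust region of BLY.

The first procedure is limited by a bias that has an expansion in powers of the reciprocal sample size. The second procedure cancels the first $J$ terms of this expansion. It divides the sample into one large fold and $J$ small folds, gives each fold its own mean parameters, and defines the target by a fixed signed combination across folds. The small folds receive small weights, so no efficiency is lost. Letting $J$ grow slowly gives one sequence of priors that works whenever $s_m+s_\pi>p/2$. We show that no procedure has a uniform BvM property when $s_m+s_\pi\le p/2$. Table~\ref{tab} compares the conditions.

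\begin{table}[H]
\centering
\caption{Smoothness under which a BvM theorem holds.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Condition & If $s_m=s_\pi=s$\\
\midrule
BLY, Proposition B.1 & $\min(s_m,s_\pi)>p/2$ & $s>p/2$\\
BLY, Proposition B.2 & $\sqrt{s_ms_\pi}>p/2$ & $s>p/2$\\
Theorem \ref{thm:OR} & $s_m+\frac12s_\pi>p/2$ & $s>p/3$\\
Theorem \ref{thm:main} & $s_m+\frac{2J+1}{2J+2}s_\pi>p/2$ & $s>\frac{J+1}{4J+3}\,p$\\
Corollary \ref{cor:adapt} (sharp) & $s_m+s_\pi>p/2$ & $s>p/4$\\
\bottomrule
\end{tabular}
\end{table}

Both procedures use a Gaussian likelihood as a working model only. Of the errors we require a bounded conditional fourth moment and a uniformly nonsingular conditional covariance. Our results are narrower than those of BLY in two respects. We treat one explicit family of priors, whereas BLY also give high-level conditions for general priors. We also assume that the covariate density is bounded above and away from zero.

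The Bayesian theory for treatment effects goes back to \citet{RV}, whose propensity score dependent priors require $s_m>p/2$. \citet{BLY2}, \citet{Yiu} and \citet{Sert} modify the posterior under conditions that include a product of estimation rates of order $o(n^{-1/2})$. On H\"older classes this product condition means $\sqrt{s_ms_\pi}>p/2$. \citet{CR} and \citet{Rosa} remove posterior bias in white noise and density models by changing the functional. For staggered adoption, \citet{Chib} give a BvM theorem in a parametric model. We know of no earlier semiparametric BvM theorem for the over-identified DiD model.

On the frequentist side, the threshold $s_m+s_\pi=p/2$ for missing data problems is due to \citet{Robins}, and our lower bound adapts their mixture argument. \citet{Liu} attain efficiency above the threshold with higher-order influence functions, under bounds on the covariate density like ours. Three further ideas are borrowed. The product form of the approximation bias of series estimators is from \citet{Newey}; \citet{NR} analyze it together with the own-observation bias, and \citet{HanDing} study the double robustness of sieve imputation. Our fold weights are those of the generalized jackknife \citep{Schucany,Jiao,Kolt}. That method is usually applied to overlapping subsamples of comparable size, while our folds are disjoint and very unequal, so that they fit into a single likelihood. Finally, we factor the likelihood as \citet{Anderson} does for monotone missing data.

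Section~\ref{sec:setup} sets up the model and Section~\ref{sec:method} describes the procedures. Sections~\ref{sec:OR} and~\ref{sec:main} state the theory for the first and the second procedure. Appendix~\ref{app:main} proves the main results, Appendix~\ref{app:eff} identifies the efficiency bound, and Appendix~\ref{app:aux} proves the auxiliary lemmas.

\section{Setup and Model}\label{sec:setup}
\subsection{Setup}
Units are observed in periods $t=0,\dots,T$, with $T$ fixed. The cohort $G$ is the first treated period. It takes values in a set $\mathcal G\subset\{1,\dots,T,\infty\}$ that contains the never-treated cohort $\infty$ and at least one other. The potential outcomes are $Y_t(g)$, the observed outcome is $Y_t=Y_t(G)$, and $X\in[0,1]^p$ is a vector of covariates. The data $Z^{(n)}$ are $n$ independent copies of $(Y_0,\dots,Y_T,G,X)$ with law $P_0$. Put $\Delta Y=(Y_t-Y_{t-1})_{t=1}^T$ and
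\begin{gather*}
\pi_g(x)=P_0(G=g\mid X=x),\qquad \mu_0(g,x)=\E_0[\Delta Y\mid G=g,X=x],\\
\Sigma_0(g,x)=\mathrm{Var}_0(\Delta Y\mid G=g,X=x),\qquad m_0(x)=\mu_0(\infty,x).
\end{gather*}
For each treated cohort the researcher chooses a set $\mathcal R_g\subset\{1,\dots,g-1\}$ of pre-treatment periods in which trends are assumed parallel. We put $\mathcal R_\infty=\{1,\dots,T\}$. Throughout, $M$ is a constant that need not be known, and $|\cdot|$ is the Euclidean or Frobenius norm.

\begin{assumption}[Identification]\label{as:id}
For every $g\in\mathcal G$:\\
(i) $\E_0[Y_t(g)-Y_t(\infty)\mid G=g,X]=0$ for $t<g$;\\
(ii) $\E_0[Y_t(\infty)-Y_{t-1}(\infty)\mid G=g,X]=m_{0,t}(X)$ for $t\ge g$ and for $t\in\mathcal R_g$;\\
(iii) $P_0(G=g)\ge1/M$ and $\pi_\infty\ge1/M$.
\end{assumption}

The choice $\mathcal R_g=\emptyset$ gives the just-identified model of \citet{CS}, which BLY use. The choice $\mathcal R_g=\{1,\dots,g-1\}$ gives the over-identified model of \citet{CSX}. The two-period design is $T=1$. Let $R_g$ be the matrix that selects the coordinates in $\mathcal R_g$, and let $Q_g$ select the others. We write $R=R_G$ and $Q=Q_G$, and we drop the arguments $(G,X)$ of functions. Parts (i) and (ii) restrict the observed data through
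\begin{equation}\label{eq:restr}
R(\mu_0-m_0)=0.
\end{equation}

The target is a vector
\begin{equation}\label{eq:target}
\tau_0=\bar D^{-1}\E_0\big[c^\top(\Delta Y-m_0)\big]\in\mathbb R^q,\qquad \bar D=\E_0[D].
\end{equation}
Here $c=c(G)$ is a known $T\times q$ matrix whose rows $t<G$ vanish, and $D=D(G)$ is a known diagonal $q\times q$ matrix with entries in $\{0,1\}$. We require that $\sum_gc(g)^\top c(g)$ and $\sum_gD(g)$ be nonsingular. The group-time effect $\tau_0^{g,t}=\E_0[Y_t(g)-Y_t(\infty)\mid G=g]$ corresponds to the column $(1\{G=g,\ g\le s\le t\})_{s\le T}$ of $c$ and the entry $1\{G=g\}$ of $D$. The event-study effect at horizon $r$, which weights cohorts by their unknown shares, corresponds to $(1\{G\le s\le G+r\le T\})_{s\le T}$ and $1\{G+r\le T\}$. Thus $\tau_0$ may be the vector of all group-time effects, or the whole event-study curve. For $T=1$, the scalar $c=D$ is the treatment indicator and $\tau_0$ is the ATT.

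\subsection{A Bayesian Framework}
Let $F$ be the law of $(G,X)$. Our working model for the outcomes is
\begin{equation}\label{eq:lik}
\begin{aligned}
R\,\Delta Y\mid G,X&\sim N\big(R\,m(X),\ \Lambda^{-1}\big),\\
Q\,\Delta Y\mid R\,\Delta Y,G,X&\sim N\big(\nu+B\,R\,\Delta Y,\ \Gamma\big),
\end{aligned}
\end{equation}
where $\nu$ and $\vt=(\Lambda,B,\Gamma)$ are unknown functions of $(G,X)$. Blocks of dimension zero are omitted. The trend $m$ enters only the first line, so a crude model for the treated outcomes does not distort it. Define
\[
\Omega=R^\top\Lambda R,\qquad \ell=(Q-BR)^\top Qc,\qquad \varphi=c^\top Q^\top\nu-\ell^\top m .
\]
Since $Q^\top Qc=c$, the function $\varphi$ is the conditional mean of $c^\top(\Delta Y-m)$ given $(G,X)$ under \eqref{eq:lik}. For the parameter $\eta=(F,m,\nu,\vt)$, the target is therefore
\begin{equation}\label{eq:tau}
\tau_\eta=(F[D])^{-1}F[\varphi],
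\end{equation}
where $F[f]=\int f\,dF$. We will also use that, by \eqref{eq:restr}, for every $\vt$,
\begin{equation}\label{eq:ident}
\ell^\top(\mu_0-m_0)=c^\top(\mu_0-m_0),\qquad \Omega(\mu_0-m_0)=0 .
\end{equation}

\section{Bayesian Methodology}\label{sec:method}
\subsection{Bayesian Outcome Regression for the Panel}
Fix $\kappa\in(0,1)$. Among the dyadic partitions of $[0,1]^p$ into congruent cubes, let $\mathcal A$ be the coarsest with at least $\log n$ cubes, and let $\mathcal I$ be the coarsest with at least $n^\kappa$ cubes. Put $k=|\mathcal I|$. For large $n$, $\mathcal I$ refines $\mathcal A$. We call the pairs $(g,A)\in\mathcal G\times\mathcal A$ \emph{strata}.

Let the vector $\phi$ be an orthonormal basis in $L^2[0,1]^p$ of the polynomials of degree at most $p$, with first entry $1$. For $I\in\mathcal I$, let $\phi_I$ be $\phi$ composed with the natural affine map of $I$ onto $[0,1]^p$, and zero outside $I$. Put $\Phi_I=\Id_T\otimes\phi_I^\top$. Let $\mathbb V$ be the space of piecewise polynomials $m=\sum_I\Phi_I\mathsf m_I$ with coefficient vectors $\mathsf m_I$. Let $\Theta$ be the set of $\vt$ that are constant on strata, have $|B|\le\log n$, and have all eigenvalues of $\Lambda$ and $\Gamma$ in $[1/\log n,\log n]$.

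\begin{algorithm}[H]
\caption{Bayesian outcome regression}\label{alg1}
\textbf{Prior.} The following are independent. The trend $m\in\mathbb V$ has i.i.d.\ $N(0,n)$ coefficients. The function $\nu$ is constant on strata, with i.i.d.\ $N(0,n)$ entries. The parameter $\vt$ is uniform on $\Theta$. The law $F$ is a Dirichlet process with zero base measure.

\textbf{Posterior draw.}\\
(a) Draw $(m,\nu,\vt)$ from the posterior under \eqref{eq:lik}.\\
(b) Draw $F$ by the Bayesian bootstrap \citep{Rubin}, which puts Dirichlet$(1,\dots,1)$ weights on the points $(G_i,X_i)$.\\
(c) Return $\tau_\eta$ from \eqref{eq:tau}.
\end{algorithm}

Step (a) can be done by Gibbs sampling. Given $\vt$, the coefficients are normal and independent across cubes. Given the coefficients, $\vt$ splits into independent blocks of fixed dimension.

\subsection{Outcome Regression with Small Folds}
Fix an integer $J\ge0$. Before seeing the data, divide the units into $J+1$ folds of sizes
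\[
n_j=j\lfloor n/\log n\rfloor\quad(j\le J),\qquad n_{J+1}=n-\sum_{j\le J}n_j,
\]
and put $w_j=\prod_{i\ne j}n_j/(n_j-n_i)$. These are the Lagrange weights for evaluating a polynomial at $0$ from its values at the points $1/n_j$. Hence, for large $n$,
\begin{equation}\label{eq:w}
\sum_jw_jn_j^{-d}=1\{d=0\}\ \ (0\le d\le J),\qquad w_j=O(n_j/n)\ \ (j\le J),\qquad w_{J+1}\to1 .
\end{equation}

\begin{algorithm}[H]
\caption{Bayesian outcome regression with $J$ small folds}\label{alg2}
\textbf{Model and prior.} Fold $j$ follows \eqref{eq:lik} with its own $(F^{(j)},m^{(j)},\nu^{(j)})$. All folds share $\vt$. All components are independent, with the priors of Algorithm~\ref{alg1}.

\textbf{Posterior draw.} Draw all parameters from their joint posterior, form $\varphi^{(j)}=c^\top Q^\top\nu^{(j)}-\ell^\top m^{(j)}$, and return
\begin{equation}\label{eq:tauJ}
\tau_\eta=\widehat D^{-1}\sum_jw_jF^{(j)}[\varphi^{(j)}],\qquad \widehat D=\sum_jw_jF^{(j)}[D].
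\end{equation}
\end{algorithm}

We set $\tau_\eta=0$ if $\widehat D$ is singular. For $J=0$, Algorithm~\ref{alg2} is Algorithm~\ref{alg1}.

\begin{remark}[Interpretation]
Algorithm~\ref{alg2} samples an exact marginal posterior, in a model that is larger than the i.i.d.\ model. When all folds have the same parameters, \eqref{eq:tauJ} reduces to \eqref{eq:tau}. The jackknife correction is thus built into the way the target is extended to the larger model. Each observation enters the likelihood once, and no estimate is plugged in.
\end{remark}

\section{Theory for Bayesian Outcome Regression}\label{sec:OR}
\subsection{Assumptions}
\begin{assumption}[Design and Moments]\label{as:mom}
The covariates have a density on $[0,1]^p$ with values in $[1/M,M]$. Further, $\E_0[|\Delta Y|^4\mid G,X]\le M$ and $\Sigma_0\succeq\Id/M$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
For some $s_m,s_\pi\in(0,p]$, each coordinate of $m_0$ has $\mathcal C^{s_m}([0,1]^p)$ norm at most $M$, and each $\pi_g$ has $\mathcal C^{s_\pi}([0,1]^p)$ norm at most $M$.
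\end{assumption}
Let $\mathcal P=\mathcal P(s_m,s_\pi,M)$ be the class of laws satisfying Assumptions~\ref{as:id}--\ref{as:smooth}. The cap at $p$ loses nothing, because the last three conditions in Table~\ref{tab} remain true when a larger exponent is replaced by $p$. For negative results we use the subclass $\mathcal P^N$ on which $\Delta Y\mid G,X\sim N(R^\top Rm_0,\Id)$.

For a given $\vt$, define
\begin{equation}\label{eq:psi}
h=\E_0[\Omega\mid X]^{-1}\E_0[\ell\mid X],\qquad \gamma=\ell-\Omega h,\qquad \psi=\gamma^\top(\Delta Y-m_0)-D\tau_0 .
\end{equation}
A subscript $0$ on $\Omega,\ell,h,\gamma,\psi$ denotes evaluation at $\vt_0$, given by
\begin{equation}\label{eq:theta0}
\Lambda_0=(R\Sigma_0R^\top)^{-1},\quad B_0=Q\Sigma_0R^\top(R\Sigma_0R^\top)^{-1},\quad \Gamma_0=(Q-B_0R)\Sigma_0(Q-B_0R)^\top .
\end{equation}
By Lemma~\ref{lem:eff}, $\bar D^{-1}\psi_0$ is the efficient influence function in the model \eqref{eq:restr}. For $T=1$ we have $\gamma_0=D-(1-D)\pi_1/\pi_\infty$, which gives the influence function used by BLY. With $\P_n$ the empirical measure, put
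\begin{gather*}
\widehat\tau=\tau_0+\bar D^{-1}\P_n[\psi_0],\qquad V_0=\bar D^{-1}\E_0[\psi_0\psi_0^\top]\bar D^{-1},\\
\TV_n(P_0)=\E_0\,d_{TV}\Big(\mathcal L_\Pi\big(\sqrt n(\tau_\eta-\widehat\tau)\mid Z^{(n)}\big),\,N(0,V_0)\Big),
\end{gather*}
where $\mathcal L_\Pi(\cdot\mid Z^{(n)})$ is the posterior law. Let $\bar\mu$ and $\bar\Sigma$ be the conditional means of $\mu_0$ and $\Sigma_0$ given the stratum. With $\|\cdot\|_2$ the $L^2(P_0)$ norm, put
\[
\rho_n(P_0)=\|\mu_0-\bar\mu\|_2+\|\Sigma_0-\bar\Sigma\|_2 .
\]
By martingale convergence, $\rho_n(P_0)\to0$ for every $P_0\in\mathcal P$. The convergence is uniform over any class on which $\mu_0$ and $\Sigma_0$ are equicontinuous in $x$, such as $\mathcal P^N$.

\subsection{A Joint BvM Theorem}
\begin{theorem}\label{thm:OR}
Consider Algorithm~\ref{alg1} and the conditions
\begin{equation}\label{eq:rate0}
\kappa(s_m+s_\pi)>p/2,\qquad \kappa(p-s_m)<p/2 .
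\end{equation}
(i) If both hold, there are a constant $C$ and a sequence $\varepsilon_n\to0$ such that
\begin{equation}\label{eq:bvm}
\TV_n(P_0)\le\varepsilon_n+C\rho_n(P_0)\qquad\text{for all }P_0\in\mathcal P .
\end{equation}
In particular, $\TV_n(P_0)\to0$ for every $P_0\in\mathcal P$, and uniformly over $\mathcal P^N$.\\
(ii) If either fails, $T=1$ and $M$ is large enough, then $\liminf_n\sup_{P_0\in\mathcal P^N}\TV_n(P_0)>0$.
\end{theorem}

Some $\kappa\in(0,1)$ satisfies \eqref{eq:rate0} exactly when $2s_m+s_\pi>p$. The single choice $\kappa=1/2$ works whenever $s_m+s_\pi>p$. By the inequality of arithmetic and geometric means, this choice alone covers the region $\sqrt{s_ms_\pi}>p/2$ of BLY.

\subsection{The Role of the Working Likelihood}
BLY (Section 4.3) conjecture that, under suitable assumptions, a BvM theorem holds for a misspecified Gaussian likelihood with constant variance $\sigma^2$. Such assumptions must restrict heteroskedasticity, for the reason familiar from parametric models \citep{KV}. For example, let $T=1$, let $X$ be binary, and put $o=\pi_1/\pi_\infty$. Up to the factor $\bar D^{-2}$, the controls contribute $\sigma^2\E_0[(1-D)o^2]$ to the limiting posterior variance and $\E_0[(1-D)o^2\Sigma_0]$ to the sampling variance. At the best-fitting value $\sigma^2=\E_0[\Sigma_0\mid D=0]$, these agree only if $o^2$ and $\Sigma_0$ are uncorrelated among controls. Theorem~\ref{thm:OR} needs no such restriction, because the covariance is learned. It suffices to learn it consistently, at any rate.

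\section{Theory for Outcome Regression with Small Folds}\label{sec:main}
\subsection{BvM Theorems under Minimal Smoothness}
The second condition in \eqref{eq:rate0} controls a bias of order $k^{-s_m/p}(k/n)$. The small folds reduce it to $k^{-s_m/p}(k/n)^{J+1}$, up to logarithms. This gives our main result.

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg2} with $J\ge0$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:rate}
\kappa(s_m+s_\pi)>p/2,\qquad \kappa s_m+(J+1)(1-\kappa)p>p/2 .
\end{equation}
Then \eqref{eq:bvm} holds, with a constant $C$ that does not depend on $J$ or $\kappa$.

Consequently, for every $P_0\in\mathcal P$, the vector of posterior medians equals $\widehat\tau+o_{P_0}(n^{-1/2})$, and equal-tailed $(1-\alpha)$ credible intervals have coverage tending to $1-\alpha$. The same coverage holds for the rectangle of posterior mass $1-\alpha$ that is centered at the medians and has sides proportional to the posterior interquartile ranges.
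\end{theorem}

Some $\kappa$ satisfies \eqref{eq:rate} exactly when $s_m+\frac{2J+1}{2J+2}s_\pi>p/2$. The choice $\kappa_J=(2J+1)/(2J+2)$ satisfies the second condition for every $s_m>0$. It leads to a procedure that uses no knowledge of the smoothness.

\begin{corollary}\label{cor:adapt}
There is a deterministic sequence $J_n\to\infty$ such that Algorithm~\ref{alg2} with $J=J_n$ and $\kappa=\kappa_{J_n}$ satisfies \eqref{eq:bvm} on every class $\mathcal P(s_m,s_\pi,M)$ with $s_m+s_\pi>p/2$.
\end{corollary}

\subsection{Sharpness}
The quantity $\TV_n(P_0)$ makes sense for any data-dependent distribution of $\tau_\eta$, including corrected and cross-fitted posteriors. The next result shows that none of them improves on Corollary~\ref{cor:adapt}, even on the boundary.

\begin{proposition}\label{prop:lower}
Let $s_m+s_\pi\le p/2$, let $M$ be large enough, and let the target be $\tau_0^{g,T}$ for a treated cohort $g$. No sequence of data-dependent distributions satisfies $\sup_{P_0\in\mathcal P^N}\TV_n(P_0)\to0$.
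\end{proposition}

\section{Conclusion}
Bayesian outcome regression can deliver efficient joint inference in staggered DiD designs, without a propensity score model and without a correct likelihood. With small folds it does so under the weakest H\"older condition that permits a uniform BvM theorem. The results are asymptotic, and we have not studied finite-sample performance. The small folds add a relative variance of order $1/\log n$, with a constant that grows with $J$, so only small values of $J$ are plausible in practice.

\begin{thebibliography}{99}\small
\bibitem[Anderson(1957)]{Anderson} Anderson, T.~W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. \emph{J. Amer. Statist. Assoc.} 52, 200--203.
\bibitem[Breunig, Liu and Yu(2024)]{BLY} Breunig, C., R. Liu and Z. Yu (2024). Semiparametric Bayesian difference-in-differences. arXiv:2412.04605.
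\bibitem[Breunig, Liu and Yu(2025)]{BLY2} Breunig, C., R. Liu and Z. Yu (2025). Double robust Bayesian inference on average treatment effects. \emph{Econometrica} 93, 539--568.
\bibitem[Callaway and Sant'Anna(2021)]{CS} Callaway, B. and P.~H.~C. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{J. Econometrics} 225, 200--230.
\bibitem[Castillo and Rousseau(2015)]{CR} Castillo, I. and J. Rousseau (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.
\bibitem[Chen, Sant'Anna and Xie(2025)]{CSX} Chen, X., P.~H.~C. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.
\bibitem[Chib and Shimizu(2025)]{Chib} Chib, S. and K. Shimizu (2025). Bayesian estimation of cohort-time-stratum specific effects in staggered difference-in-differences. arXiv:2505.18391.
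\bibitem[Han and Ding(2026)]{HanDing} Han, F. and P. Ding (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\bibitem[Jiao and Han(2020)]{Jiao} Jiao, J. and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 4392--4418.
\bibitem[Kleijn and van der Vaart(2012)]{KV} Kleijn, B. and A. van der Vaart (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electron. J. Stat.} 6, 354--381.
\bibitem[Koltchinskii(2022)]{Kolt} Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.
\bibitem[Liu et al.(2017)]{Liu} Liu, L., R. Mukherjee, W.~K. Newey and J.~M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
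\bibitem[Newey(1994)]{Newey} Newey, W.~K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.
\bibitem[Newey and Robins(2018)]{NR} Newey, W.~K. and J.~M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Ray and van der Vaart(2020)]{RV} Ray, K. and A. van der Vaart (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2999--3020.
\bibitem[Robins et al.(2009)]{Robins} Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[Rosa(2026)]{Rosa} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\bibitem[Rubin(1981)]{Rubin} Rubin, D.~B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.
\bibitem[Schucany, Gray and Owen(1971)]{Schucany} Schucany, W.~R., H.~L. Gray and D.~B. Owen (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.
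\bibitem[Sert, Chakrabortty and Bhattacharya(2025)]{Sert} Sert, G., A. Chakrabortty and A. Bhattacharya (2025). Bayesian semiparametric causal inference: targeted doubly robust estimation of treatment effects. arXiv:2511.15904.
\bibitem[Yiu et al.(2025)]{Yiu} Yiu, A., E. Fong, C. Holmes and J. Rousseau (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. B} 87, 1025--1054.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}\label{app:main}
Fix $J$, $\kappa\in(0,1)$ and the class $\mathcal P$. To obtain uniformity, we let $P_0\in\mathcal P$ depend on $n$ in an arbitrary way. The constants $C$ and $\delta>0$, and the factor $L_n=C(\log n)^C$, may change between occurrences. They do not depend on $P_0$, $\vt$, the fold or the cube. Bounds are stated for large $n$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and one posterior draw.

Put $U=\Delta Y-\mu_0$ and $f_0=c^\top(\mu_0-m_0)-D\tau_0$. By \eqref{eq:ident}, $\psi=f_0+\gamma^\top U$ for every $\vt$, and $\E_0\psi=0$. Define
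\[
W(\vt)=\E_0\big[c^\top Q^\top\Gamma Qc+h^\top\Omega h\big].
\]
Let $S$ be the conditional variance of $\Delta Y$ given the stratum. Define $\vt_*$ by \eqref{eq:theta0}, with $\Sigma_0$ replaced by $\bar\Sigma$ in the formula for $\Lambda$, and by $S$ in the formulas for $B$ and $\Gamma$. On strata of probability zero take $\bar\Sigma=S=\Id$ and $\bar\mu=0$. A subscript $*$ denotes evaluation at $\vt_*$. The eigenvalues of $\bar\Sigma$, $S$, $\Lambda_*$ and $\Gamma_*$ lie in $[1/C,C]$. Hence $\vt_*\in\Theta$, the functions $B_*,h_*,\gamma_*$ are bounded by $C$, and $W(\vt_*)\succeq\Id/C$. Put
\[
\varphi_*=\ell_*^\top(\bar\mu-m_0),\qquad f_*=\varphi_*-D\tau_0,\qquad \widehat\tau_*=\tau_0+\bar D^{-1}\P_n[\psi_*].
\]
By \eqref{eq:ident}, $f_*-f_0=\ell_*^\top(\bar\mu-\mu_0)$. So $f_*$ is bounded and has mean zero.

Fix any $m_k\in\mathbb V$ such that $e=m_0-m_k$ satisfies $\|e\|_\infty\le Ck^{-s_m/p}$. Piecewise Taylor polynomials provide one. Let $\Pj$ be the empirical measure of fold $j$. Suppressing $j$ and $\vt$, define
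\[
\widehat H_I=k\Pj[\Phi_I^\top\Omega\Phi_I],\qquad \widehat a_I=k\Pj[\Phi_I^\top\ell],\qquad \widehat v_I=k\Pj[\Phi_I^\top\Omega e],
\]
and let $H_I,a_I,v_I$ be their expectations. Put $\widehat h=\sum_I\Phi_I\widehat H_I^{-1}\widehat a_I$ and $\widehat\gamma=\ell-\Omega\widehat h$. Then
\begin{equation}\label{eq:balance}
\Pj[\widehat\gamma^\top m]=0\qquad\text{for all }m\in\mathbb V .
\end{equation}
The bias term of fold $j$ is
\begin{equation}\label{eq:b}
b_j(\vt)=\Pj[\widehat\gamma^\top e]=\Pj[\ell^\top e]-\frac1k\sum_I\widehat a_I^\top\widehat H_I^{-1}\widehat v_I .
\end{equation}
We work on the event $\mathcal E$ of Lemma~\ref{lem:design}, on which these inverses exist.

The values of $\nu^{(j)}$ on strata that are empty in fold $j$ enter neither the likelihood nor $\tau_\eta$, and we discard them. Let $\Pi^\flat$ be the posterior obtained when the remaining $N(0,n)$ priors are replaced by Lebesgue measure. Under $\Pi^\flat$, given $\vt$, the following are independent of each other, across folds, and of the $F^{(j)}$:
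\begin{equation}\label{eq:cond}
\mathsf m_I^{(j)}\sim N\Big(\widehat H_I^{-1}k\Pj[\Phi_I^\top\Omega\,\Delta Y],\ \frac k{n_j}\widehat H_I^{-1}\Big),\qquad
\nu^{(j)}_{g,A}\sim N\Big((Q-BR)\overline{\Delta Y}_{g,A},\ \frac{\Gamma}{n_{g,A}}\Big).
\end{equation}
Here $n_{g,A}$ and $\overline{\Delta Y}_{g,A}$ are the size and the sample mean of the stratum in fold $j$. By Lemma~\ref{lem:post}(iii), we may compute with $\Pi^\flat$ throughout.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 and 2 do not use \eqref{eq:rate}.

\emph{Step 1: expansion within a fold.} By \eqref{eq:cond}, given the data and $\vt$, the vector $\Pj[\varphi^{(j)}]$ is normal with mean $\Pj[\widehat\gamma^\top\Delta Y]$ and variance $\widehat W_j/n_j$, where
\[
\widehat W_j=\Pj\big[c^\top Q^\top\Gamma Qc+\widehat h^\top\Omega\widehat h\big].
\]
Write $\Pj[\varphi^{(j)}]=\Pj[\widehat\gamma^\top\Delta Y]+n_j^{-1/2}\xi_j$. By Lemma~\ref{lem:design}(iii) and Lemma~\ref{lem:post}(i), replacing $(\vt,\widehat h)$ by $(\vt_*,h_*)$ changes $\widehat W_j$ by $o_P(1)$. Chebyshev's inequality then gives $\widehat W_j=W(\vt_*)+o_P(1)$.

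Insert $\Delta Y=U+(\mu_0-m_0)+m_k+e$ and use \eqref{eq:ident} and \eqref{eq:balance}. This gives
\[
\Pj[\widehat\gamma^\top\Delta Y-D\tau_0]=\Pj[\psi_*]+b_j(\vt)+\Pj[(\widehat\gamma-\gamma_*)^\top U].
\]
The last term is $o_P(n_j^{-1/2})$ by Lemmas~\ref{lem:post}(i) and~\ref{lem:noise}.

It remains to pass from $\Pj$ to $F^{(j)}$. We have
\[
\varphi^{(j)}-\varphi_*=c^\top Q^\top\{\nu^{(j)}-(Q-BR)\bar\mu\}-\ell^\top(m^{(j)}-m_0)+(\ell-\ell_*)^\top(\bar\mu-m_0),
\]
so $\Pj|\varphi^{(j)}-\varphi_*|^2=o_P(1)$ by Lemmas~\ref{lem:design}(iii) and~\ref{lem:post}. For any function $f$, the second moment of $(F^{(j)}-\Pj)[f]$ over the Dirichlet weights is at most $\Pj|f|^2/n_j$. The weights are independent of $\varphi^{(j)}$ under the posterior. Hence $(F^{(j)}-\Pj)[\varphi^{(j)}-\varphi_*]=o_P(n_j^{-1/2})$. With $\zeta_j=\sqrt{n_j}(F^{(j)}-\Pj)[f_*]$, we conclude that
\[
F^{(j)}[\varphi^{(j)}-D\tau_0]=b_j(\vt)+n_j^{-1/2}\big\{\sqrt{n_j}\,\Pj[\psi_*]+\xi_j+\zeta_j+o_P(1)\big\}.
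\]
The expression in braces is $O_P(1)$.

\emph{Step 2: combining the folds.} By \eqref{eq:w}, $|w_j|\sqrt{n/n_j}\to0$ for $j\le J$, and $w_{J+1}\sqrt{n/n_{J+1}}\to1$. Also $\sqrt{n_{J+1}}\,\P^{(J+1)}[\psi_*]=\sqrt n\,\P_n[\psi_*]+o_P(1)$ and $\widehat D=\bar D+o_P(1)$. Writing $\xi=\xi_{J+1}$ and $\zeta=\zeta_{J+1}$, we obtain
\begin{equation}\label{eq:master}
\widehat D\sqrt n(\tau_\eta-\widehat\tau_*)=\xi+\zeta+\sqrt n\sum_jw_jb_j(\vt)+o_P(1).
\end{equation}
By passing to subsequences we may assume that $\bar D$, $W(\vt_*)$ and $\E_0[f_*f_*^\top]$ converge. Call the last two limits $W\succ0$ and $W'$. Represent the Dirichlet weights of the large fold by standard exponential variables $E_i$, with average $\bar E$. Then
\[
\zeta=\bar E^{-1}n_{J+1}^{-1/2}\sum_i(E_i-1)\big(f_*(G_i,X_i)-\P^{(J+1)}[f_*]\big).
\]
Since $f_*$ is bounded, Lyapunov's theorem shows that the law of $\zeta$ given the data converges weakly to $N(0,W')$, in probability.

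\emph{Step 3: the bias.} Apply Lemma~\ref{lem:bias} with $K=J$. Its coefficients are common to all folds, so \eqref{eq:w} removes the terms of order $1,\dots,J$. With probability tending to one,
\[
\sup_{\vt\in\Theta}\Big|\sum_jw_jb_j(\vt)\Big|\le L_nk^{-(s_m+s_\pi)/p}+L_nk^{-s_m/p}\big\{(k/n)^{J+1}+n^{-1/2}\big\}.
\]
This is $o(n^{-1/2})$ by \eqref{eq:rate}.

\emph{Step 4: total variation.} By Steps 2 and 3, $\xi':=\bar D\sqrt n(\tau_\eta-\widehat\tau_*)-\zeta=\xi+o_P(1)$. Condition on the data, $\vt$ and all $F^{(j)}$. Then $\zeta$ is fixed and $\xi\sim N(0,\widehat W_{J+1})$, so the conditional law of $\xi'$ converges weakly to $N(0,W)$, in probability. This conditional law is exactly normal, because $\tau_\eta$ is linear in the variables \eqref{eq:cond}. Normal laws that converge weakly to a nonsingular normal law converge in total variation. Hence the posterior law of $\xi'+\zeta$ is within $o_P(1)$ in total variation of $\mathcal L(\zeta\mid Z^{(n)})*N(0,W)$. The functions $x\mapsto N(x,W)(\mathcal S)$ are bounded and Lipschitz, uniformly over Borel sets $\mathcal S$. So the convolution converges in total variation to $N(0,W+W')$, in probability. As the sequence $P_0$ was arbitrary,
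\[
\varepsilon_n:=\sup_{P_0\in\mathcal P}\E_0\,d_{TV}\Big(\mathcal L_\Pi\big(\sqrt n(\tau_\eta-\widehat\tau_*)\mid Z^{(n)}\big),N(0,V_*)\Big)\to0,
\]
where $V_*=\bar D^{-1}\{W(\vt_*)+\E_0[f_*f_*^\top]\}\bar D^{-1}$.

\emph{Step 5: from $\vt_*$ to $\vt_0$.} The matrix $S-\bar\Sigma$ is the variance of the bounded function $\mu_0$ within the stratum. Hence $\|S-\Sigma_0\|_2\le C\rho_n$. The maps in \eqref{eq:theta0} are Lipschitz on matrices with eigenvalues in $[1/C,C]$, so $\|\vt_*-\vt_0\|_2\le C\rho_n$. From \eqref{eq:psi} and $\pi_\infty\ge1/M$, the same bound follows for $h_*-h_0$, for $\gamma_*-\gamma_0$ and for $\psi_*-\psi_0=(\gamma_*-\gamma_0)^\top U$. It also holds for $f_*-f_0$. By the variance formula in Lemma~\ref{lem:eff},
\begin{equation}\label{eq:rho}
\E_0|\sqrt n(\widehat\tau_*-\widehat\tau)|+|V_*-V_0|\le C\rho_n .
\end{equation}
The total variation distance between normal laws with variances in $[\Id/C,C\,\Id]$ is Lipschitz in their means and variances. This proves \eqref{eq:bvm}. Neither $J$ nor $\kappa$ enters this step.

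Finally, fix $P_0$. The posterior law of $\sqrt n(\tau_\eta-\widehat\tau)$ and the sampling law of $\sqrt n(\tau_0-\widehat\tau)$ both converge to $N(0,V_0)$. After centering at $\widehat\tau$ and scaling by $\sqrt n$, the medians therefore converge to zero. The endpoints of each credible set converge in probability to those of a set with $N(0,V_0)$-mass $1-\alpha$. The coverage claims follow.
\end{proof}

The two negative results use one family of laws. Choose $\chi\in\mathcal C_c^\infty((0,1)^p)$ with
\[
\int\chi\phi=0,\qquad\int\chi^2=1,\qquad\int\chi|\phi|^2>0 .
\]
This is possible because $|\phi|^2$ has degree $2p$ and so is not in the span of $\phi$. Given a partition of $[0,1]^p$ into $k'$ congruent cubes and signs $\omega_I$, let $\chi_\omega$ equal $\omega_I$ times the affine copy of $\chi$ on each cube $I$. Fix a treated cohort $g$. Let $P(\omega,z_m,z_\pi)$ be the law under which $(G,X)$ has density
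\[
(g',x)\mapsto\big(1+1\{g'=g\}\,z_\pi\chi_\omega(x)\big)/|\mathcal G|,
\]
and $\Delta Y\mid G,X\sim N(R^\top Rm_0,\Id)$ with $m_0=(0,\dots,0,z_m\chi_\omega)^\top$. For $M$ large and $c_0$ small, this law is in $\mathcal P^N$ whenever $|z_m|\le c_0(k')^{-s_m/p}$ and $|z_\pi|\le c_0(k')^{-s_\pi/p}$. Since $T\notin\mathcal R_{g'}$ for treated $g'$, only the never-treated outcomes depend on $z_m$.

\begin{proof}[Proof of Theorem~\ref{thm:OR}]
Part (i) is the case $J=0$ of Theorem~\ref{thm:main}. For (ii), use the partition $\mathcal I$, all signs positive, $z_m=c_0k^{-s_m/p}$ and $z_\pi=c_0k^{-s_\pi/p}$. Take $m_k=0$, so that $e=m_0$. The scalar $\Lambda$ cancels from \eqref{eq:b} and \eqref{eq:poly}, and we set it to one. Then $\ell=D$, $\Omega=1-D$, $H_I=\Id/2$, $a_I=(1/2,0,\dots,0)^\top$ and $v_I=0$.

We compute the first two coefficients in Lemma~\ref{lem:bias}. The first is $\beta_0=\E_0[De]=z_mz_\pi/2$. By the proof of that lemma, $\beta_1$ comes from the terms of \eqref{eq:poly} with exactly two centered factors. Since $v_I=0$, there are two such terms. The term $(\widehat a_I-a_I)^\top H_I^{-1}\widehat v_I$ has mean zero because $D(1-D)=0$. The other has
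\[
\E_0\big[a_I^\top H_I^{-1}(\widehat H_I-H_I)H_I^{-1}\widehat v_I\big]=\frac{2k^2}n\E_0\big[(1-D)|\phi_I|^2e\big]=\frac kn\,z_m\int\chi|\phi|^2 .
\]
Thus $\beta_1=z_m\int\chi|\phi|^2>0$. Lemma~\ref{lem:bias} with $K=1$ gives, uniformly in $\vt$,
\[
b_1(\vt)=\tfrac12z_mz_\pi+\big(1+o_P(1)\big)\beta_1k/n+o_P(n^{-1/2}).
\]
If either condition in \eqref{eq:rate0} fails, then $\sqrt n\,b_1(\vt)\ge1/C$ with probability tending to one. By \eqref{eq:rho}, we may replace $\widehat\tau_*$ by $\widehat\tau$ in \eqref{eq:master}. The sum $\xi+\zeta$ is asymptotically centered normal with bounded variance. Hence $\limsup_n\E_0\Pi(\tau_\eta\le\widehat\tau\mid Z^{(n)})<1/2$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Enumerate as $\mathcal P_1,\mathcal P_2,\dots$ the classes with rational $(s_m,s_\pi,M)$ and $s_m+s_\pi>p/2$. Every class in the corollary is contained in one of them. For each $i$, the pair $(J,\kappa_J)$ satisfies \eqref{eq:rate} for $\mathcal P_i$ once $J$ is large. Let $C_i$ be the constant of Theorem~\ref{thm:main} for $\mathcal P_i$. Choose $N_1<N_2<\cdots$ such that, for $n\ge N_J$, the procedure with parameters $(J,\kappa_J)$ is defined and has $\varepsilon_n\le1/J$ on each $\mathcal P_i$, $i\le J$, for which \eqref{eq:rate} holds. Put $J_n=\max\{J:N_J\le n\}$. Then $\TV_n\le1/J_n+C_i\rho_n$ on $\mathcal P_i$ for all large $n$.
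\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\lambda\ge1$ and take $k'=\lceil(\lambda n)^{1/p}\rceil^p$. Put $z_\pi=c_0(k')^{-s_\pi/p}$ and $z=c_0(k')^{s_\pi/p-1/2}$. Then $z\le c_0(k')^{-s_m/p}$, because $s_m+s_\pi\le p/2$. Under $P(\omega,\mp z,z_\pi)$ the target equals $\pm zz_\pi$, and $\sqrt n\,zz_\pi\to c_0^2\lambda^{-1/2}$. Let $\bar P_\pm$ be the law of the sample under $P(\omega,\mp z,z_\pi)$, averaged over independent uniform signs $\omega_I$.

We bound the squared Hellinger distance, $\mathsf H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The cohorts and cube memberships of the units have the same law under all these distributions. Given them, the cubes are independent. Consider a cube with $n'$ units of cohort $g$ and $n''$ never-treated units. Let $f_\pm$ be the density of the data of the former when the cube's sign is $\pm$. Let $f'_\pm$ be the density of the data of the latter when their mean is $\pm z$ times the copy of $\chi$. Put $\bar f=(f_++f_-)/2$ and $\dot f=(f_+-f_-)/2$, and likewise for $f'$. The two mixtures have densities $\bar f\bar f'\mp\dot f\dot f'$ on this cube. Their squared Hellinger distance is at most
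\[
2\int\frac{\dot f^2}{\bar f}\int\frac{(\dot f')^2}{\bar f'}\le2\,\mathsf H^2(f_+,f_-)\,\mathsf H^2(f'_+,f'_-)\le Cn'n''z_\pi^2z^2 .
\]
Sum over cubes and use $\E\sum n'n''\le n^2/k'$. This gives $\mathsf H^2(\bar P_+,\bar P_-)\le C(n/k')^2$, and so $d_{TV}(\bar P_+,\bar P_-)\le C/\lambda$.

Suppose that some sequence of distributions had $\sup_{\mathcal P^N}\TV_n\to0$, and let $\widetilde\tau$ be its median. Uniformly over the laws above, $\sqrt n(\widetilde\tau-\widehat\tau)\to0$ in probability, and $V_0$ tends to its value $v>0$ at $z_m=z_\pi=0$. By Lyapunov's theorem, $\sqrt n(\widetilde\tau-\tau_0)$ converges in law to $N(0,v)$, uniformly over these laws. Therefore
\[
\bar P_+(\widetilde\tau>0)-\bar P_-(\widetilde\tau>0)\to\Pr\big(|N(0,v)|<c_0^2\lambda^{-1/2}\big).
\]
The limit is of order $\lambda^{-1/2}$ and exceeds $C/\lambda$ for large $\lambda$. This is a contradiction.
\end{proof}

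\section{The Efficiency Bound}\label{app:eff}
\citet{CSX} derive the efficiency bound for the two extreme choices of $\mathcal R_g$. We verify the form \eqref{eq:psi} directly. The submodels are paths that satisfy \eqref{eq:restr} and have $dP_t/dP_0=1+ts+O(t^2)$ uniformly, with a bounded score $s$.

\begin{lemma}\label{lem:eff}
Under Assumptions~\ref{as:id} and~\ref{as:mom}, $\bar D^{-1}\psi_0$ is the efficient influence function for $\tau_0$, and $V_0=\bar D^{-1}\{W(\vt_0)+\E_0[f_0f_0^\top]\}\bar D^{-1}$.
\end{lemma}
\begin{proof}
Let $m_t$ and $\tau_t$ be the trend and the target along a submodel. Identity \eqref{eq:ident} holds under $P_t$, so
\[
\E_t[\psi_0]=\E_t[D](\tau_t-\tau_0)+\E_t[\gamma_0^\top(m_t-m_0)].
\]
Since $\E_0[\gamma_0\mid X]=0$, both $\E_t[\gamma_0\mid X]$ and $m_t-m_0$ are $O(t)$. The last term is thus $O(t^2)$, and the derivative of $\tau_t$ at zero is $\bar D^{-1}\E_0[\psi_0s]$. So $\bar D^{-1}\psi_0$ is an influence function.

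We next show that $z^\top\psi_0$ is a limit of scores for each $z\in\mathbb R^q$. From \eqref{eq:theta0},
\begin{equation}\label{eq:orth}
R\Sigma_0\ell_0=0,\qquad R\Sigma_0\Omega_0=R .
\end{equation}
Let $U_N$ be $U1\{|U|\le N\}$ centered given $(G,X)$, and put $\Sigma_N=\E_0[UU_N^\top\mid G,X]$. Then $\Sigma_N\to\Sigma_0$ uniformly as $N\to\infty$. Consider
\[
dP_t/dP_0=(1+tz^\top f_0)\big(1+tU_N^\top\Sigma_N^{-1}\Sigma_0\gamma_0z\big).
\]
This path shifts $\mu_0$ by $t\Sigma_0\gamma_0z$. By \eqref{eq:orth}, it satisfies \eqref{eq:restr} with $m_t=m_0-th_0z$. Its score tends in $L^2(P_0)$ to $z^\top(f_0+\gamma_0^\top U)=z^\top\psi_0$. This proves efficiency. Finally, \eqref{eq:orth} gives $\gamma_0^\top\Sigma_0\gamma_0=c^\top Q^\top\Gamma_0Qc+h_0^\top\Omega_0h_0$, and $f_0$ is uncorrelated with $\gamma_0^\top U$. The variance formula follows.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
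The lemmas below hold for every $J\ge0$ and $\kappa\in(0,1)$. The set $\Theta$ has dimension at most $C\log n$ and diameter at most $L_n$. Each of its subsets therefore has a $1/n$-net with at most $\exp(C\log^2n)$ points.

\subsection{Results on the Design}
Put $u=\sqrt{k/n}\,\log^2n$. Let $\mathcal E$ be the event that $k|(\Pj-P_0)[f]|\le u$ for all $j$, $g$, $I$ and every entry $f$ of
\[
1\{G=g\}\phi_I\phi_I^\top,\qquad k^{s_m/p}1\{G=g\}\phi_Ie^\top,\qquad \pi_g1_I .
\]
This event depends only on the design $(G_i,X_i)_{i\le n}$. Put $h_k=\sum_I\Phi_IH_I^{-1}a_I$.

\begin{lemma}\label{lem:design}
We have $P_0(\mathcal E^c)\le\exp(-\log^2n)$. On $\mathcal E$, for all $j$, $I$ and $\vt\in\Theta$:\\
(i) $|\widehat H_I-H_I|+|\widehat a_I-a_I|+k^{s_m/p}|\widehat v_I-v_I|\le L_nu$. The matrices $H_I$, $H_I^{-1}$, $a_I$, $k^{s_m/p}v_I$ and their empirical versions are bounded by $L_n$ and are $L_n$-Lipschitz in $\vt$.\\
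(ii) $\|h\|_\infty\le L_n$, $\|h_k-h\|_\infty\le L_nk^{-s_\pi/p}$ and $\|\widehat h-h_k\|_\infty\le L_nu$.\\
(iii) $\Pj\big[|\vt-\vt_*|^2+|\widehat h-h_*|^2+|\widehat\gamma-\gamma_*|^2\big]\le L_n\|\vt-\vt_*\|_2^2+n^{-\delta}$.
\end{lemma}
\begin{proof}
Each variable $kf$ is bounded by $Ck$ and has variance at most $Ck$. Bernstein's inequality bounds the probability of a deviation $u$ by $2\exp\{-n_ju^2/(Ck)\}\le2\exp(-\log^3n/C)$. There are at most $Ck$ such variables. This gives the first claim.

(i) On a fine cube, $\Omega$ and $\ell$ depend only on the cohort. So $\widehat H_I$, $\widehat a_I$ and $k^{s_m/p}\widehat v_I$ are linear combinations of the averages $k\Pj[f]$, with coefficients that are affine in $\vt$ and bounded by $L_n$. Moreover $\E_0[\Omega\mid X]\succeq\Id/(M\log n)$ by the overlap condition, so $H_I\succeq\Id/(M^2\log n)$. As $L_nu\to0$, half of this lower bound holds for $\widehat H_I$. The claims follow.

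(ii) On $A\in\mathcal A$, we have $h=(\sum_g\pi_g\Omega_{g,A})^{-1}\sum_g\pi_g\ell_{g,A}$. By the product and chain rules, the $\mathcal C^{s_\pi}$ norm of this function is bounded by a polynomial in $M$ and $\log n$. So its columns are within $L_nk^{-s_\pi/p}$ of $\mathbb V$ in supremum norm. The map $f\mapsto\sum_I\Phi_IH_I^{-1}k\E_0[\Phi_I^\top\Omega f]$ fixes $\mathbb V$ and has norm at most $L_n$ on bounded functions of $x$. It sends $h$ to $h_k$, since $\E_0[\Omega h\mid X]=\E_0[\ell\mid X]$. This proves the first two bounds. The third follows from (i).

(iii) The formula for $h$ and Jensen's inequality give $|h-h_*|^2\le L_n\sum_g\pi_g|\vt_{g,A}-\vt_{*,g,A}|^2$ on $A$. On $\mathcal E$, both $\Pj[1\{G=g\}1_A]$ and $\Pj[\pi_g1_A]$ are at most $P_0(G=g,X\in A)+u$. Summing over strata gives
\[
\Pj\big[|\vt-\vt_*|^2+|h-h_*|^2\big]\le L_n\big(\|\vt-\vt_*\|_2^2+u\big).
\]
Now use (ii) and $|\widehat\gamma-\gamma_*|\le L_n(|\vt-\vt_*|+|\widehat h-h_*|)$.
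\end{proof}

\subsection{Expansions}
\begin{lemma}\label{lem:bias}
Fix an integer $K\ge0$. There are nonrandom vectors $\beta_0(\vt),\dots,\beta_K(\vt)$, the same for all folds, such that $|\beta_0(\vt)|\le L_nk^{-(s_m+s_\pi)/p}$ and, with probability tending to one,
\[
\max_j\sup_{\vt\in\Theta}\Big|b_j(\vt)-\sum_{d=0}^K\beta_d(\vt)\Big(\frac k{n_j}\Big)^d\Big|\le L_nk^{-s_m/p}\Big\{\Big(\frac kn\Big)^{K+1}+n^{-1/2}\Big\}.
\]
\end{lemma}
\begin{proof}
Fix $j$ and $\vt$, and write $r=n_j$. Truncating the Neumann series of $\widehat H_I^{-1}$ in \eqref{eq:b} gives
\begin{equation}\label{eq:poly}
b^\circ=\Pj[\ell^\top e]-\frac1k\sum_I\sum_{i=0}^{2K+1}\widehat a_I^\top\big\{-H_I^{-1}(\widehat H_I-H_I)\big\}^iH_I^{-1}\widehat v_I .
\end{equation}
This is defined for every design and satisfies $|b^\circ|\le n^C$. By Lemma~\ref{lem:design}(i), on $\mathcal E$,
\begin{equation}\label{eq:trunc}
|b_j-b^\circ|\le L_nk^{-s_m/p}u^{2K+2}\le L_nk^{-s_m/p}(k/n)^{K+1}.
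\end{equation}

\emph{The mean of $b^\circ$.} Write $\widehat a_I$ and $\widehat v_I$ as their means plus centered parts, and expand \eqref{eq:poly}. The terms with no centered factor, together with the mean of $\Pj[\ell^\top e]$, give
\[
\beta_0=\E_0[\ell^\top e]-\frac1k\sum_Ia_I^\top H_I^{-1}v_I=\E_0\big[(h-h_k)^\top\Omega e\big].
\]
The bound on $\beta_0$ follows from Lemma~\ref{lem:design}(ii).

Each entry of the remaining part of the summand for cube $I$ is a sum of at most $C$ terms $\theta\prod_{i=1}^s\Pj[f_i]$. Here $1\le s\le2K+3$ and $|\theta|\le L_nk^{-s_m/p}$, and the $f_i$ are centered functions with $|f_i|\le1+k1_I$. Neither $\theta$ nor the $f_i$ depend on the fold. Grouping the $r^s$ index tuples by their pattern of ties gives
\[
\E_0\prod_{i=1}^s\Pj[f_i]=\sum_{\mathcal Q}\frac{r(r-1)\cdots(r-|\mathcal Q|+1)}{r^s}\prod_{\mathcal B\in\mathcal Q}\E_0\prod_{i\in\mathcal B}f_i ,
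\]
where $\mathcal Q$ runs over the partitions of $\{1,\dots,s\}$. Partitions with a singleton contribute zero, so we may assume $|\mathcal Q|\le s/2$. Since $P_0(X\in I)\le M/k$, the factor for a block $\mathcal B$ is at most $Ck^{|\mathcal B|-1}$ in absolute value. The product over blocks is thus at most $Ck^{s-|\mathcal Q|}$. The fraction is a fixed linear combination of powers $r^{-d}$ with $s-|\mathcal Q|\le d<s$. The expectation is therefore a combination of the powers $(k/r)^d$ with $s/2\le d<s$. Its coefficients are bounded by $C$ and do not depend on $r$. In particular, only $s=2$ contributes to $d=1$. Summing over terms and averaging over cubes,
\begin{equation}\label{eq:mean}
\E_0b^\circ=\sum_{d=0}^{2K+2}\beta_d\,(k/r)^d,\qquad |\beta_d|\le L_nk^{-s_m/p},
\end{equation}
with coefficients that do not depend on the fold.

\emph{Fluctuations.} Define $\widetilde b$ as in \eqref{eq:b}, after clipping each entry of $\widehat H_I$, $\widehat a_I$ and $k^{s_m/p}\widehat v_I$ to lie within $L_nu$ of its mean. Here $L_n$ is the factor in Lemma~\ref{lem:design}(i). Then $\widetilde b=b_j$ on $\mathcal E$. For every design, the clipped $\widehat H_I$ have inverses bounded by $L_n$, and $|\widetilde b|\le L_n$. By \eqref{eq:trunc},
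\[
|\E_0\widetilde b-\E_0b^\circ|\le L_nk^{-s_m/p}(k/n)^{K+1}+n^CP_0(\mathcal E^c).
\]
Changing one unit affects at most two cubes and moves their clipped entries by at most $L_nk/r$. It therefore moves $\widetilde b$ by at most $L_nk^{-s_m/p}/r$. By McDiarmid's bounded differences inequality,
\[
P_0\big(|\widetilde b-\E_0\widetilde b|>L_nk^{-s_m/p}r^{-1/2}\log^2n\big)\le C\exp(-\log^4n).
\]
Take a union bound over the folds and over a $1/n$-net of $\Theta$. On $\mathcal E$, the function $b_j$ is $L_nk^{-s_m/p}$-Lipschitz in $\vt$ by Lemma~\ref{lem:design}(i). The same holds for $\widetilde b$ on every design, because clipping is Lipschitz in both the entry and its mean, and hence for $\E_0\widetilde b$. So the deviation bound extends to all of $\Theta$. Combine it with \eqref{eq:mean}, and move the terms with $d>K$ into the remainder, using $r\ge n/L_n$.
\end{proof}

\begin{lemma}\label{lem:noise}
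For any fixed $\delta_0>0$, let $\Theta'=\{\vt\in\Theta:\|\vt-\vt_*\|_2\le n^{-\delta_0}\}$. Then
\[
\sup_{\vt\in\Theta'}\big|\Pj[(\widehat\gamma-\gamma_*)^\top U]\big|=o_P(n_j^{-1/2}).
\]
\end{lemma}
\begin{proof}
Condition on a design in $\mathcal E$. The $U_i$ are independent and centered, with bounded fourth moments. By Lemma~\ref{lem:design}, $\widehat\gamma-\gamma_*$ is bounded by $L_n$ and is $L_n$-Lipschitz in $\vt$, and $\Pj|\widehat\gamma-\gamma_*|^4\le n^{-\delta}$ on $\Theta'$. Replacing $\Theta'$ by a $1/n$-net changes the expected supremum by at most $L_n/n$. On the net, apply symmetrization and the maximal inequality for finitely many Rademacher sums, followed by the Cauchy--Schwarz inequality. The expected maximum is at most
\[
\frac{C\log n}{\sqrt{n_j}}\,\E\max_\vt\big(\Pj[|\widehat\gamma-\gamma_*|^2|U|^2]\big)^{1/2}\le\frac{C\log n}{\sqrt{n_j}}\,n^{-\delta/4}\big(\E\,\Pj|U|^4\big)^{1/4}=o(n_j^{-1/2}).\qedhere
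\]
\end{proof}

\subsection{Posterior Concentration under the Working Likelihood}
\begin{lemma}\label{lem:post}
For a draw from $\Pi^\flat$ and some $\delta>0$:\\
(i) $\|\vt-\vt_*\|_2\le n^{-\delta}$ with probability tending to one;\\
(ii) $\Pj|m^{(j)}-m_0|^2+\Pj|\nu^{(j)}-(Q-BR)\bar\mu|^2=O_P(n^{-\delta})$ for each $j$.\\
Further, (iii) the total variation distance between $\Pi^\flat$ and the posterior of Algorithm~\ref{alg2} is $o_P(1)$.
\end{lemma}
\begin{proof}
We begin with (ii). Let $\widehat{\mathsf m}_I$ and $\widehat\nu$ be the means in \eqref{eq:cond}, and put $\widehat m=\sum_I\Phi_I\widehat{\mathsf m}_I$. Let $\mathsf m_{k,I}$ be the coefficients of $m_k$. By \eqref{eq:ident},
\[
\widehat{\mathsf m}_I-\mathsf m_{k,I}=\widehat H_I^{-1}\big(\widehat v_I+k\Pj[\Phi_I^\top\Omega U]\big).
\]
The last average is bounded by $L_n\sum_g|k\Pj[1\{G=g\}\phi_IU^\top]|$. These summands do not involve $\vt$ and have second moments at most $Ck/n_j$. Also $\E_0\sum_{g,A}n_{g,A}|\overline{\Delta Y}_{g,A}-\bar\mu_{g,A}|^2\le C|\mathcal A|$. Hence, uniformly in $\vt\in\Theta$,
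\begin{equation}\label{eq:fit}
\frac1k\sum_I|\widehat{\mathsf m}_I-\mathsf m_{k,I}|^2=O_P(n^{-\delta}),\qquad n_j\,\Pj|\widehat\nu-(Q-BR)\bar\mu|^2=O_P(L_n).
\end{equation}
The variances in \eqref{eq:cond} add at most $L_nk/n_j$ and $L_n$ to the conditional expectations of these two quantities. So \eqref{eq:fit} also holds for the draws. On $\mathcal E$ each cube has $\Pj$-mass at most $C/k$, and $\|e\|_\infty\le n^{-\delta}$. This proves (ii).

For (iii), let $\mathsf S$ be the sum of the squared coefficients. By \eqref{eq:fit} for the draws, $\mathsf S=O_P(L_nk)=o_P(n)$. The posterior has density proportional to $\exp\{-\mathsf S/(2n)\}$ with respect to $\Pi^\flat$. This function is at most one and tends to one in probability, which gives (iii).

For (i), we integrate out the coefficients. Each Gaussian integral equals the maximum of its integrand times a determinant factor. Up to constants free of $\vt$, these factors are $(\det\widehat H_I)^{-1/2}$ for each cube and $(\det\Gamma_{g,A})^{1/2}$ for each occupied stratum. Their logarithms sum to $O(L_nk)$. Put $\widetilde U=\Delta Y-\bar\mu$ and $|y|_{\mathsf A}^2=y^\top\mathsf Ay$. By Pythagoras, the two minimized sums of squares in fold $j$, divided by $n_j$, are
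\[
\Pj|U+e|_\Omega^2-\Pj|\widehat m-m_k|_\Omega^2\qquad\text{and}\qquad
\Pj|(Q-BR)\widetilde U|^2_{\Gamma^{-1}}-\Pj|\widehat\nu-(Q-BR)\bar\mu|^2_{\Gamma^{-1}} .
\]
By \eqref{eq:fit}, the marginal log-likelihood of $\vt$ is thus a constant plus $-\frac n2\{\P_n[\mathsf l_\vt]+O_P(n^{-\delta})\}$, uniformly on $\Theta$, where
\[
\mathsf l_\vt=-\log\det\Lambda+|U|^2_\Omega+\log\det\Gamma+|(Q-BR)\widetilde U|^2_{\Gamma^{-1}} .
\]
The function $\mathsf l_\vt$ is a linear combination of the stratum indicators and their products with the entries of $UU^\top$ and $\widetilde U\widetilde U^\top$. There are at most $C\log n$ of these, each with bounded variance, and the coefficients are bounded by $L_n$. So $\sup_\vt|(\P_n-P_0)[\mathsf l_\vt]|=O_P(L_nn^{-1/2})$.

Write $\mathsf k(\mathsf A)=\sum(x-1-\log x)$, the sum running over the eigenvalues $x$ of $\mathsf A$. The definition of $\vt_*$ gives
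\[
\E_0[\mathsf l_\vt-\mathsf l_{\vt_*}]=\E_0\Big[\mathsf k(\Lambda\Lambda_*^{-1})+\mathsf k(\Gamma^{-1}\Gamma_*)+\mathrm{tr}\big\{\Gamma^{-1}(B-B_*)RSR^\top(B-B_*)^\top\big\}\Big].
\]
This identity uses only the first two moments of the outcomes. On $[1/L_n,L_n]$, the function $x-1-\log x$ is within a polylogarithmic factor of $(x-1)^2$. Hence the right side lies between $\|\vt-\vt_*\|_2^2/L_n$ and $L_n\|\vt-\vt_*\|_2^2$.

Fix $\delta\in(0,1/2)$ such that all the errors above are $O_P(n^{-\delta})$. The cube of side $1/n$ centered at $\vt_*$ lies in $\Theta$ and has prior mass at least $\exp(-C\log^2n)$. Bounding the denominator of Bayes' formula by the integral over this cube gives
\[
\Pi^\flat\big(\|\vt-\vt_*\|_2>n^{-\delta/4}\big)\le\exp\big\{C\log^2n-n^{1-\delta/2}/L_n+O_P(n^{1-\delta})\big\}=o_P(1).
\]
This proves (i).
\end{proof}

\end{document}
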